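# Reaching Generalized Second Order Optimality Conditions: a Complexity Dichotomy for $\ell_p$ Spaces and Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of oracle queries needed to find a point that approximately satisfies the second order necessary condition of Cominetti and Correa, for a function with Lipschitz gradient on a $d$-dimensional normed space. Algorithms are randomized, a query returns the value, the gradient and, where it exists, the Hessian, and all parameters except $d$ are fixed. In $\ell_p^d$ this number is polylogarithmic in $d$, for every choice of the parameters, if and only if $2\le p<\infty$. In that range $O((\log d)^{p/2})$ queries suffice. For suitable parameters and large $d$, at least $d^{c(2-p)^2}$ queries are needed if $p<2$, and at least $d^{c/\log\log d}$ if $p=\infty$, whatever local information the oracle returns. On the subspaces of a Banach lattice, $d^{o(1)}$ queries suffice for all parameters if and only if the lattice has type $p$ for every $p<2$. The upper bound is applied to a penalty method for multiobjective problems whose data have bounded Lipschitz gradients.

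**Keywords.** Generalized Hessian, generalized second order conditions, oracle complexity, type of a Banach space, multiobjective optimization.

## 1. Introduction and Formulation of the Problem

The norm in which an optimization problem is well behaved is often not Euclidean. It is also common for the function being minimized to have a Lipschitz gradient and no further regularity, as happens with many penalty functions. Optimality conditions that accommodate both features have been known for a long time.

Hiriart-Urruty, Strodiot and Nguyen [11] defined a generalized Hessian for such functions in finite dimensions. Cominetti and Correa [4] worked in general spaces with the derivative
$$f^{\circ\circ}(x;u,v):=\limsup_{y\to x,\ s,t\downarrow0}\frac{f(y+su+tv)-f(y+su)-f(y+tv)+f(y)}{st}.$$
Dos Santos, Rojas-Medar and de Oliveira [22] carried this notion to multiobjective problems on an arbitrary Banach space. Under generalized convexity and a Slater condition, they showed that at a weakly efficient point $\bar x$ some Lagrangian $f$ satisfies
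$$\nabla f(\bar x)=0,\qquad f^{\circ\circ}(\bar x;u,u)\ge0.\tag{1.1}$$
They also proposed the use of generalized second order conditions in the design of penalty methods. This raises the question of the spaces in which a method can actually reach (1.1).

Let us recall what is known. A small gradient can be reached in any norm at a cost independent of the dimension. So can approximate second order conditions, if Hessians are available and Lipschitz continuous: one steps along a direction of negative curvature (compare Nesterov and Polyak [20]). For Lipschitz Hessians in Euclidean space, Jin et al. [12] use only gradients and lose a polylogarithmic factor.

Without continuity of the Hessian, one collects second order information in a small ball, as Goldstein [7] did with gradients. Guan and So [8] proved that deterministic zero-respecting second order methods admit no finite bound for the resulting condition. Randomized methods based on smoothing, with dimension dependent bounds, were given by Guan and So [9] using gradients and by Lei et al. [14] using values. These results are Euclidean. The influence of the norm is well understood in convex optimization; see Nemirovski and Yudin [19], Guzmán and Nemirovski [10] and Srebro et al. [23].

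Our aim is to determine its influence on (1.1). Let $E$ be a real normed space of dimension $d\ge2$ and consider
$$\text{minimize } f(x)\quad\text{subject to } x\in E,\tag{P}$$
where $\nabla f:E\to E^*$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. We call $x$ an *$(\varepsilon,\gamma,\delta)$-critical point* if
$$\|\nabla f(x)\|_*\le\varepsilon,\qquad \sup_{\|y-x\|\le\delta}f^{\circ\circ}(y;u,u)\ge-\gamma\|u\|^2\quad\forall u\in E.\tag{1.2}$$
For the Euclidean norm this is the condition studied in [8].

A *query* at $x$ returns $f(x)$, $\nabla f(x)$ and, if it exists, $\nabla^2f(x)$. Given positive parameters $L,\Delta,\varepsilon,\gamma,\delta$, let $Q(E)$ be the least number of queries with which a randomized algorithm finds a point satisfying (1.2), with probability at least $2/3$, for every such $f$. Let $Q^{\rm loc}(E)\le Q(E)$ be the corresponding number when a query returns the whole germ of $f$ at $x$. Only queries are counted, not arithmetic operations.

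We prove that
$$Q(\ell_p^d)=O\big((\log d)^{p/2}\big)\qquad(2\le p<\infty)$$
for all fixed parameters. In contrast, for suitable absolute values of the parameters and large $d$,
$$Q^{\rm loc}(\ell_p^d)\ge d^{c(2-p)^2}\quad(1\le p<2),\qquad Q^{\rm loc}(\ell_\infty^d)\ge d^{c/\log\log d}.$$
The same division holds for the Schatten norms. We also characterize, by their Rademacher type, the Banach lattices on whose $d$-dimensional subspaces $d^{o(1)}$ queries suffice.

The upper bound follows the scheme "find a descent step or a certificate" from first order nonsmooth optimization [25, 6, 5]. The object being searched for is the covariance of a Gaussian step. For the trace norm,ly the standard tool for such a search is the von Neumann entropy [24]. We keep the entropy matrix valued and prove a Pinsker type inequality for it that holds in every norm. A related use of type 2 and factorization appears in Pisier's work on projective tensor products [21]. The lower bounds borrow the chain of Carmon et al. [3] and the maximum of hidden linear forms of [19]. The additional task is to conceal a direction of negative curvature that persists on a whole unit ball.

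Section 2 introduces the geometric property behind the upper bound, which is proved in Section 3. Section 4 contains the lower bounds. In Section 5 we state the two dichotomies and return to multiobjective problems.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. For a symmetric bilinear form $H$, we write $\|H\|:=\sup\{|H(u,v)|:\|u\|,\|v\|\le1\}$.

### 2.1. The second order generalized derivative

If $\nabla f$ is $L$-Lipschitz, then $\nabla^2f$ exists almost everywhere, is symmetric and has norm at most $L$.

**Lemma 2.1.** *Let $f$ have a Lipschitz gradient.*

(a) *If $\nabla^2f(y)$ exists, then $f^{\circ\circ}(y;u,u)\ge\nabla^2f(y)(u,u)$.*

(b) *If $\nabla^2f(\cdot)(u,u)\le a$ almost everywhere on an open set, then $f^{\circ\circ}(\cdot\,;u,u)\le a$ on that set.*

(c) *If $E_0$ is the range of a projection $P$ of norm one on $E$, then $Q^{\rm loc}(E)\ge Q^{\rm loc}(E_0)$.*

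*Proof.* For (a), keep the base point fixed and take $s=t$ in the definition of $f^{\circ\circ}$. For (b), the bound holds locally for the difference quotients of the mollifications of $f$, and hence for those of $f$. For (c), a query to $f\circ P$ can be answered with one query to $f$, and if $x$ satisfies (1.2) for $f\circ P$, then $Px$ does so for $f$. $\square$

### 2.2. Covariance gauges

By John's theorem, we may identify $E$ with $\mathbb R^d$ so that $\|x\|\le|x|\le\sqrt d\,\|x\|$, where $|\cdot|$ is the Euclidean norm. Let $\mathcal S_+$ be the cone of positive semidefinite matrices, and put $\langle H,\Gamma\rangle:=\operatorname{tr}(H\Gamma)$. For $\Gamma\in\mathcal S_+$, let $G_\Gamma$ be a centered Gaussian vector with covariance $\Gamma$, and set
$$M(\Gamma):=\mathbb E\|G_\Gamma\|^2.$$
By Jensen's inequality, $M$ is nondecreasing for the order $\preceq$ of $\mathcal S_+$. Moreover, $\operatorname{tr}\Gamma\le d\,M(\Gamma)$ and $|\langle H,\Gamma\rangle|\le\|H\|M(\Gamma)$.

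**Definition 2.1.** *Let $r,B\ge1$. An $(r,B)$-gauge for $E$ is a continuous convex function $V:\mathcal S_+\to[0,\infty)$, positively homogeneous of degree $r$, such that*
$$V(\Gamma+\Gamma')\ge V(\Gamma)+V(\Gamma'),\qquad V(uu^T)\le1\ \text{ if }\|u\|\le1,\qquad M(\Gamma)\le B\,V(\Gamma)^{1/r}.$$

A gauge is nondecreasing. If the norm is changed by a factor of at most $a$, a multiple of $V$ is an $(r,a^2B)$-gauge for the new norm.

**Proposition 2.1.** *Let $2\le p<\infty$. Every finite dimensional subspace of an $L_p$ space has a $(p/2,p)$-gauge. The real $n\times n$ matrices with the Schatten $p$-norm have a $(p/2,B_p)$-gauge, where $B_p$ depends only on $p$.*

*Proof.* Write $G=G_\Gamma$. In $L_p$ take $V(\Gamma)=\int(\mathbb EG^2)^{p/2}$. The function $\mathbb EG^2$ is linear in $\Gamma$, and $t^{p/2}$ is convex and superadditive. The Gaussian moment bound gives $M(\Gamma)\le(\mathbb E\|G\|^p)^{2/p}\le pV(\Gamma)^{2/p}$.

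For matrices take $V(\Gamma)=\frac12\operatorname{tr}(\mathbb EGG^T)^{p/2}+\frac12\operatorname{tr}(\mathbb EG^TG)^{p/2}$. Superadditivity is McCarthy's inequality $\operatorname{tr}(A+A')^{p/2}\ge\operatorname{tr}A^{p/2}+\operatorname{tr}A'^{p/2}$ for $A,A'\succeq0$ [18]. The bound $M\le B_pV^{2/p}$ is the Gaussian form of the noncommutative Khintchine inequality [16]. $\square$

A Banach lattice is *$p$-convex with constant one* if $\|(|x|^p+|y|^p)^{1/p}\|^p\le\|x\|^p+\|y\|^p$ for all $x,y$. It is *$q$-concave with constant one* if the reverse inequality holds with exponent $q$. Here and in the next proof, $|x|$ is the lattice modulus.

**Proposition 2.2.** *Let $X$ be a Banach lattice that is $p$-convex and $q$-concave with constants one, where $1\le p\le2\le q<\infty$. Every $d$-dimensional subspace $E\subset X$ has a $(q/p,\ q\,d^{2-p})$-gauge.*

*Proof.* Let $e_1,\dots,e_d$ be an Auerbach basis of $E$ and put $w=\sum|e_i|$. Then $\|w\|\le d$, and $|u|\le\|u\|w$ for $u\in E$. By Kakutani's theorem, the ideal generated by $w$ is a lattice of continuous functions on a compact space, with $w=1$. In this representation let $\sigma_\Gamma=\mathbb EG_\Gamma^2$, which is linear in $\Gamma$, and define
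$$V(\Gamma)=\|\sigma_\Gamma^{1/p}\|^q.$$

By $p$-convexity $V^{p/q}$ is sublinear, so $V$ is convex. Superadditivity follows from $q$-concavity and $(\sigma+\sigma')^{1/p}\ge(\sigma^{q/p}+\sigma'^{q/p})^{1/q}$. If $\|u\|\le1$, then $|u|^{2/p}\le|u|$, so $V(uu^T)\le1$. Finally, $q$-concavity and Hölder's inequality in lattices [15, 1.d.2] give
$$M(\Gamma)\le\big\|(\mathbb E|G_\Gamma|^q)^{1/q}\big\|^2\le q\|\sigma_\Gamma^{1/2}\|^2\le q\|\sigma_\Gamma^{1/p}\|^p\|w\|^{2-p}.\qquad\square$$

## 3. Upper Bounds

We start with a quantitative form of the operator convexity of the entropy. The resolvent representation used in the proof is the classical one [2, Chapter V].

**Lemma 3.1.** *Let $\sigma>0$ and $h(t)=t\log(1+t/\sigma)$. Suppose that $\Gamma\pm D\in\mathcal S_+$ and put*
$$J=\tfrac12h(\Gamma+D)+\tfrac12h(\Gamma-D)-h(\Gamma).$$
*Then $J\succeq0$ and, for every symmetric $H$,*
$$|\langle H,D\rangle|\le\|H\|\Big(\sqrt{2M(J)M(\Gamma)}+\sigma d/4\Big).$$

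*Proof.* We have
$$h(t)=\int_\sigma^\infty\Big(t-s+\frac{s^2}{t+s}\Big)\frac{ds}s.$$
Let $R_s=(\Gamma+sI)^{-1}$ and $K_s=R_s^{1/2}DR_s^{1/2}$. The spectrum of $K_s$ lies in $(-1,1)$, so
$$\tfrac12\sum_\pm(\Gamma\pm D+sI)^{-1}=R_s^{1/2}(I-K_s^2)^{-1}R_s^{1/2}\succeq R_s+R_sDR_sDR_s.$$
Set $Y_s=sR_sDR_s^{1/2}$ and $Z_s=s\Gamma R_s^{3/2}$. Since $\int_0^\infty s(t+s)^{-3}ds=1/(2t)$ for $t>0$, we obtain
$$\int_\sigma^\infty Y_sY_s^T\frac{ds}s\preceq J,\qquad\int_\sigma^\infty Z_sZ_s^T\frac{ds}s\preceq\frac\Gamma2.\tag{3.1}$$

The matrix $P_s=sR_s$ tends to $I$ as $s\to\infty$ and satisfies $s\,\partial_sP_s=s\Gamma R_s^2$. Integrating the derivative of $P_sDP_s$ gives
$$D-P_\sigma DP_\sigma=\int_\sigma^\infty\big(Y_sZ_s^T+Z_sY_s^T\big)\frac{ds}s.$$
Let $(G',G'')$ be a centered Gaussian pair with joint covariance $\int_\sigma^\infty\binom{Y_s}{Z_s}\binom{Y_s}{Z_s}^T\frac{ds}s$. By (3.1) and the Cauchy–Schwarz inequality,
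$$|\langle H,D-P_\sigma DP_\sigma\rangle|=2\,|\mathbb EH(G',G'')|\le\|H\|\sqrt{2M(J)M(\Gamma)}.$$

Finally, $\pm P_\sigma DP_\sigma\preceq P_\sigma\Gamma P_\sigma\preceq(\sigma/4)I$, so the trace norm of $P_\sigma DP_\sigma$ is at most $\sigma d/4$. The spectral norm of $H$ is at most $\|H\|$, and the result follows. $\square$

For the rest of this section, $V$ is an $(r,B)$-gauge for $E$. We assume $\gamma\le L$, since otherwise the second condition in (1.2) is automatic. Put
$$\kappa=\frac{BL}\gamma,\qquad\sigma=\frac\gamma{8Ld},\qquad\mathcal K=\{\Gamma\in\mathcal S_+:V(\Gamma)\le1\}.$$
The set $\mathcal K$ is compact and convex, and its elements satisfy $M(\Gamma)\le B$ and $\Gamma\preceq dB\,I$. Given symmetric matrices $H_1,H_2,\dots$, let
$$\mathcal K_t=\{\Gamma\in\mathcal K:\langle H_i,\Gamma\rangle\le-\gamma\ \text{ for all }i<t\}.$$
When $\mathcal K_t\ne\emptyset$, let $\Gamma_t$ be a minimizer of $V\circ h$ on it.

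**Lemma 3.2.** *Suppose that $\mathcal K_t\ne\emptyset$, $\|H_t\|\le L$ and $\langle H_t,\Gamma_t\rangle\ge-\gamma/2$ for $t=1,\dots,n$. Then*
$$n\le N_0:=\big(128\,\kappa^2\log(9\kappa d^2)\big)^r.$$

*Proof.* For $t<n$, apply Lemma 3.1 with $\Gamma+D=\Gamma_t$ and $\Gamma-D=\Gamma_{t+1}$. Here $\langle H_t,D\rangle\ge\gamma/4$, so $\sqrt{2BM(J)}\ge\gamma/(8L)$. Consequently $V(J)\ge(128\kappa^2)^{-r}$.

The midpoint $\Gamma$ lies in $\mathcal K_t$. Minimality, superadditivity and convexity give, in this order,
$$V(h(\Gamma_t))+V(J)\le V(h(\Gamma))+V(J)\le V(h(\Gamma)+J)\le\tfrac12V(h(\Gamma_t))+\tfrac12V(h(\Gamma_{t+1})).$$
Thus $V(h(\Gamma_t))$ increases by at least $2(128\kappa^2)^{-r}$ at each step. On $\mathcal K$ we have $0\preceq h(\Gamma)\preceq\log(9\kappa d^2)\,\Gamma$. Hence $n-1\le N_0/2$, which implies the claim. $\square$

The next lemma produces either descent or a Hessian as required in Lemma 3.2. We use the Gaussian tail bound [13, Section 3.1]
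$$\mathbb P(\|G\|>t)\le4\exp\big(-t^2/(8\,\mathbb E\|G\|^2)\big).$$
It provides a number $a=C\log(2\kappa)\ge1$ such that every centered Gaussian vector with $\mathbb E\|G\|^2\le3B$ satisfies
$$\mathbb E\big[(2B+\|G\|^2)\mathbf 1_{\{\|G\|^2>aB\}}\big]\le\frac B{8\kappa}=\frac\gamma{8L}.\tag{3.2}$$
Put $\rho=\delta/\sqrt{aB}$. A *trial at $(x,\Gamma)$* draws $G=G_{\Gamma+\sigma I}$ and an independent $\theta$ uniform in $[0,1]$. It then queries the points $x\pm\rho G$ and $y=x+\rho\sqrt\theta\,G$. Since $y$ has a density, $\nabla^2f(y)$ exists almost surely.

**Lemma 3.3.** *Let $x\in E$ and $\Gamma\in\mathcal K$. With probability at least $1/(24\kappa a)$, a trial has at least one of the following outcomes:*

(A) $\min_\pm f(x\pm\rho G)\le f(x)-\gamma\rho^2/16$;

(B) $\|y-x\|\le\delta$ *and* $\langle\nabla^2f(y),\Gamma\rangle\ge-\gamma/2$.

*Proof.* Note that $\mathbb E\|G\|^2\le2B+2\sigma d\le3B$. Let
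$$S=\rho^{-2}\big(f(x+\rho G)+f(x-\rho G)-2f(x)\big).$$
Differentiate $t\mapsto\mathbb Ef(x+\rho\sqrt t\,G)$ and use Gaussian integration by parts, which is valid because $\nabla f$ is Lipschitz. This gives $\mathbb ES=\mathbb E\langle\nabla^2f(y),\Gamma+\sigma I\rangle$. Since $\sigma|\operatorname{tr}\nabla^2f(y)|\le\gamma/8$, the variable
$$Z=\langle\nabla^2f(y),\Gamma\rangle-S+3\gamma/8$$
has mean at least $\gamma/4$.

We always have $Z\le L(2B+\|G\|^2)$. If $\|G\|^2\le aB$ and neither outcome occurs, then $Z\le-\gamma/2+\gamma/8+3\gamma/8=0$. By (3.2), the probability $\pi$ that (A) or (B) occurs therefore satisfies $\gamma/4\le3aBL\pi+\gamma/8$. $\square$

**Theorem 3.1** (Upper bound). *Suppose that $E$ has an $(r,B)$-gauge. Let $\gamma\le L$ and $\kappa=BL/\gamma$. There is a randomized algorithm for (P) that almost surely returns a point $\bar x$ and a convex combination $H$ of Hessians of $f$, taken within distance $\delta$ of $\bar x$, such that*
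$$f(\bar x)\le f(0),\qquad\|\nabla f(\bar x)\|_*\le\varepsilon,\qquad H(u,u)\ge-\gamma\|u\|^2\quad\forall u\in E.$$
*In particular, $\bar x$ is $(\varepsilon,\gamma,\delta)$-critical. The expected number of queries, and also $Q(E)$, is at most*
$$C\,\frac{L\Delta}{\varepsilon^2}+C\Big(1+\frac{B\Delta}{\gamma\delta^2}\Big)\,\kappa\log^2(2\kappa)\,\big(128\,\kappa^2\log(9\kappa d^2)\big)^r.$$

*Proof.* Start at $x=0$ and proceed as follows.

1. While $\|\nabla f(x)\|_*>\varepsilon$, take a unit vector $u$ with $\langle\nabla f(x),u\rangle>\varepsilon$ and replace $x$ by $x-(\varepsilon/L)u$. Then discard all stored Hessians and set $t=1$.
2. If $\mathcal K_t=\emptyset$, return $\bar x=x$.
3. Otherwise repeat trials at $(x,\Gamma_t)$ until (A) or (B) occurs. In case (A), move to the better of the points $x\pm\rho G$ and go to Step 1. Otherwise store $H_t=\nabla^2f(y)$, increase $t$ by one and go to Step 2.

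A gradient step lowers $f$ by at least $\varepsilon^2/(2L)$, and outcome (A) lowers it by at least $\gamma\delta^2/(16aB)$. So there are at most $2L\Delta/\varepsilon^2$ gradient steps and at most $1+16aB\Delta/(\gamma\delta^2)$ visits to Step 1. After each visit, Step 3 is entered at most $N_0+1$ times, by Lemma 3.2. Each entry costs at most $72\kappa a$ queries in expectation, by Lemma 3.3. This proves the bound on the expectation, and Markov's inequality gives the one on $Q(E)$.

At termination, $\max_{i<t}\langle H_i,\Gamma\rangle>-\gamma$ for every $\Gamma\in\mathcal K$. By the minimax theorem, some convex combination $H$ of the $H_i$ satisfies $\langle H,\Gamma\rangle\ge-\gamma$ on $\mathcal K$. Taking $\Gamma=uu^T$ with $\|u\|=1$ gives the inequality for $H$. Condition (1.2) then follows from Lemma 2.1(a). $\square$

## 4. Lower Bounds

In this section $\varepsilon=\gamma=\delta=1$, and $|\cdot|$ is the Euclidean norm in the standard coordinates of $\ell_p^d$. We fix three smooth monotone functions on $\mathbb R$:

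- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$;
- $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$;
- $\varphi(z)=z$ for $z\le5$, and $\varphi$ is a constant not exceeding $6$ on $[6,\infty)$.

Both constructions use the following form of a standard argument [3].

**Lemma 4.1.** *Let $f$ be an admissible function determined by independent, finitely valued random variables $\xi_1,\dots,\xi_K,\zeta$. For $n\le K$, let $f^{(n)}$ be a function determined by $\xi_1,\dots,\xi_n$. Suppose that for each $n\le K$ and $x\in E$ there is an event $A_n(x)$ such that:*

(i) *conditionally on any values of $\xi_1,\dots,\xi_{n-1}$, it fails with probability at most $1/(4K)$;*

(ii) *on $A_n(x)$, the functions $f$ and $f^{(n)}$ agree near $x$;*

(iii) *on $A_K(x)$, the point $x$ is not $(1,1,1)$-critical for $f$.*

*Then $Q^{\rm loc}(E)\ge K$.*

*Proof.* Take an algorithm making $K-1$ queries and fix its random seed. Run it while answering its $n$-th query $x_n$ with the germ of $f^{(n)}$, and let $x_K$ be its output. Each $x_n$ is determined by $\xi_1,\dots,\xi_{n-1}$. By (i), all the events $A_n(x_n)$ hold with probability at least $3/4$. In that case this run coincides with the run on $f$, by (ii), and the output is wrong, by (iii). Averaging over the seed completes the proof. $\square$

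### 4.1. The case $1\le p<2$

Here a point can travel far in $\ell_p$ while moving very little in $\ell_2$. This allows a long sequence of stages, each with a very small decrease of $f$. At each stage many coordinates look concave, but only one remains concave at unit scale.

**Theorem 4.1.** *There are absolute constants $L_0,\Delta_0,c>0$ such that, for $L=L_0$, $\Delta=\Delta_0$, $1\le p<2$ and $d\ge d_0(p)$,*
$$Q^{\rm loc}(\ell_p^d)\ge d^{c(2-p)^2}.$$

*Proof.* Let $p'$ be the conjugate exponent and put $\Lambda=d^{1/p-1/2}\le\sqrt d$. We have $\|v\|_{p'}\le|v|\le\|v\|_p$ and $|v|\le\Lambda\|v\|_{p'}$. In particular, Euclidean bounds on gradients and Hessians imply the same bounds in $\ell_p$.

*Step 1: parameters.* Let $K$ be a large integer and put
$$\theta=\frac1{2000},\quad\rho=K^{-1/2},\quad t=(\theta\rho^2)^{\frac1{2-p}},\quad T=\theta_1\rho,\quad m=\Big\lceil12K^2\Big(\frac{6\rho^2}{t^2}+\frac7{\theta T^2}\Big)\Big\rceil.$$
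The absolute constant $\theta_1\le1$ is chosen in Step 3. For large $K$ we have $t\le T$. We require
$$\Lambda\ge K^{12}\quad\text{and}\quad\Lambda\ge1728\,K^5m/t^2.\tag{4.1}$$
Since $m/t^2\le K^{C/(2-p)}$, this allows $K\ge d^{c(2-p)^2}$ for large $d$. By Lemma 2.1(c) we may decrease $d$, by a factor of at most two, so that $Km$ divides it.

Split the coordinates into $K$ groups of equal size, and each group into blocks of size $m$. In the $k$-th group choose, independently and uniformly:

- a block $S_k$;
- a position inside the block, which determines a coordinate $j_k\in S_k$;
- a vector $b_k$ supported on the group, with entries $\pm\sqrt{K/d}$.

Let $\xi_k=(S_k,b_k)$, and let $\zeta$ be the list of positions.

*Step 2: the chain.* Let $\omega$ be a smooth odd function with $0\le\omega'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. Put $\omega_t(s)=t\,\omega(s/t)$ and
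$$\hat z_k(x)=\rho^{-2}\sum_{i\in S_k\setminus\{j_k\}}\omega_t(x_i)^2+\theta|x_{S_k}|^2,$$
$$z_k=\hat z_k+\rho^{-2}x_{j_k}^2,\qquad\tilde z_k=\hat z_k+\rho^{-2}\omega_t(x_{j_k})^2.$$
Then $\tilde z_k$ does not depend on $j_k$, and $\tilde z_k\le z_k$, with equality if $|x_{j_k}|\le t$. With the convention $\psi(z_0)=1$, define
$$\Phi(z)=-\sum_{k=1}^K\psi(z_{k-1})\varphi(z_k),\qquad q(x)=\sum_{k=1}^K\chi\big(\tfrac\theta2|x_{S_k}|^2\big)\,(|x_{j_k}|-T)_+^2,$$
$$g(x)=\rho^2\Phi(z(x))-A_0\,\varphi(q(x)).$$
The absolute constant $A_0$ is also chosen in Step 3.

The functions $z_k$ involve disjoint sets of variables. They satisfy $|\nabla z_k|\le4\sqrt{z_k}/\rho$, and their Hessians have spectral norm at most $C/\rho^2$. The first and second partial derivatives of $\Phi$ are bounded, those involving $z_k$ vanish when $z_k\ge6$, and $\nabla^2\Phi$ is tridiagonal. Since $K\rho^2=1$, the value, gradient and Hessian of $\rho^2\Phi(z(x))$ have absolute Euclidean bounds.

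The summands of $q$ also involve disjoint variables, so $\nabla q$ is $C$-Lipschitz. As $q\ge0$, this gives $|\nabla q|^2\le Cq$. Hence $g$ and its first two derivatives have absolute bounds, and $g(0)=0$.

Consider the following open conditions on $x$:
$$|x_{S_k}|<t\qquad\text{for all }k\ge n;\tag{4.2}$$
$$\big(|x_{j_k}|<t\ \text{ or }\ \tilde z_k(x)>6\big)\ \text{ and }\ \big(|x_{j_k}|<T\ \text{ or }\ \theta|x_{S_k}|^2>7\big)\qquad\text{for all }k<n.\tag{4.3}$$
They imply that $q=0$ and that $z_k=\tilde z_k<1$ for $k\ge n$. For $k<n$, they imply that $z_k$ and $\tilde z_k$ are equal or both exceed $6$. So near such a point $g$ equals
$$g^{(n)}:=-\rho^2\sum_{k\le n}\psi(\tilde z_{k-1})\varphi(\tilde z_k),$$
which is determined by $S_1,\dots,S_n$.

*Step 3: negative curvature.* Suppose that $x$ satisfies (4.2) and (4.3) with $n=K$, and let $U=\{y:\|y-x\|_p<2\}$. We claim that, for some coordinate $j$,
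$$\partial_j^2g\le-3/2\quad\text{almost everywhere on }U.\tag{4.4}$$

We have $|\omega_t(s)-\omega_t(s')|^2\le\min(|s-s'|,4t)^2\le4t^{2-p}|s-s'|^p$. Therefore, for $y\in U$ and every $l$,
$$\big|\sqrt{\hat z_l(y)}-\sqrt{\hat z_l(x)}\big|\le\sqrt{16\theta+4\theta}=1/10.$$
Let $k$ be the first index with $\hat z_k(x)\le3$. It exists by (4.2). Put $j=j_k$. On $U$ we then have $\psi(z_{k-1})=1$ and $\hat z_k<4$. In particular, the $k$-th cutoff in $q$ equals $1$ on $U$.

If $\theta|x_{S_l}|^2>7$, the $l$-th summand of $q$ vanishes on $U$. Otherwise $|x_{j_l}|<T$, and that summand is at most $(y_{j_l}-x_{j_l})^2$. So $q<4$ on $U$, and there
$$\partial_j^2\,\varphi(q(y))=2\cdot\mathbf 1_{\{|y_j|>T\}}\quad\text{almost everywhere}.$$
A sufficiently large $A_0$ thus gives (4.4) where $|y_j|>T$.

Where $|y_j|<T$ we have $z_k<5$, so that $\partial_k\Phi\le-\psi(z_{k-1})\varphi'(z_k)=-1$. It follows that
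$$\partial_j^2g=2(1+\theta\rho^2)\,\partial_k\Phi+4(1+\theta\rho^2)^2\,\frac{y_j^2}{\rho^2}\,\partial_k^2\Phi\le-2+C\theta_1^2.$$
A sufficiently small $\theta_1$ completes the proof of (4.4).

*Step 4: distant points.* We add a term that has a large gradient at all distant points the algorithm can find. Put
$$R=\sqrt{d/\Lambda}\ge1,\qquad\nu(x)=\sqrt{R^2+|x|^2},\qquad\eta=K^2/\sqrt d,\qquad\tau=\eta R/4.$$
Define $a_0=0$ and, for $1\le k\le K$,
$$a_k(x)=\langle b_k,x\rangle+(K+1-k)\,\eta\,\nu(x)-(K+1)\,\eta R.$$
For an absolute constant $A_1$ chosen in Step 5, let
$$F(x)=A_1\Lambda\sqrt K\,\max_w\Big\{\sum_{k=0}^Kw_ka_k(x)+\frac\tau2\big(1-|w|^2\big)\Big\},$$
where $w$ ranges over the probability vectors. The maximizer is the Euclidean projection of $a/\tau$ onto the simplex. It is a $(1/\tau)$-Lipschitz function of $a$, and $w_k=0$ whenever $a_k<\max_la_l-\tau$. In particular, $F\ge0=F(0)$.

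We have $\|\nabla a_k\|_{p'}\le\sqrt K/\Lambda+K\eta\le2K^3/\Lambda$ and $\|\nabla^2a_k\|\le K\eta/R$. Hence $\nabla F:\ell_p\to\ell_{p'}$ has Lipschitz constant at most
$$A_1\Lambda\sqrt K\Big(\frac{4K^7}{\Lambda^2\tau}+\frac{K\eta}R\Big)\le\frac{17A_1K^{11/2}}{\sqrt\Lambda}\le\frac14\tag{4.5}$$
for large $K$, by (4.1).

Suppose that
$$|\langle b_k,x\rangle|<\eta\,\nu(x)/4\qquad\text{for all }k\ge n.\tag{4.6}$$
Then $a_n-a_k>\tau$ for $k>n$. Near $x$, the function $F$ therefore equals the function $F^{(n)}$ formed with $a_0,\dots,a_n$ only.

If (4.6) holds with $n=K$ and $\nu(x)\ge4KR$, then $a_K(x)>\tau$, so $w_0=0$. The vectors $b_k$ are orthonormal, and hence
$$\|\nabla F(x)\|_{p'}\ge\frac{|\nabla F(x)|}\Lambda\ge A_1\sqrt K\big(K^{-1/2}-K\eta\big)\ge\frac{A_1}2.\tag{4.7}$$

*Step 5: conclusion.* Set
$$f=\chi\Big(\frac\nu{4KR}\Big)\,g+F,$$
and define $f^{(n)}$ in the same way from $g^{(n)}$ and $F^{(n)}$. The function $f$ is admissible with absolute $L_0$ and $\Delta_0$. The gradient of its first summand is bounded by an absolute constant $C_1$, and we take $A_1=2C_1+4$.

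Let $A_n(x)$ be the event that (4.6) holds and, in case $\nu(x)\le12KR$, that (4.2) and (4.3) hold as well. Condition (ii) of Lemma 4.1 follows from Steps 2 and 4.

For (iii), if $\nu(x)\ge4KR$, then $\|\nabla f(x)\|_{p'}\ge2$ by (4.7). Otherwise the cutoff equals $1$ on $U$, and (4.4) and (4.5) give $\partial_j^2f\le-5/4$ almost everywhere on $U$. By Lemma 2.1(b), $x$ is not critical.

It remains to check (i). Fix $x$ and $\xi_1,\dots,\xi_{n-1}$.

- By Chebyshev's inequality, (4.6) fails with probability at most $K\cdot16K/(d\eta^2)=16/K^2$.
- If $\nu(x)\le12KR$, then (4.2) fails with probability at most $K\cdot Km|x|^2/(dt^2)\le144K^4m/(\Lambda t^2)$.
- For $k<n$, at most $6\rho^2/t^2+7/(\theta T^2)$ of the $m$ positions for $j_k$ violate (4.3).

By (4.1) and the choice of $m$, each of the three conditions fails with probability at most $1/(12K)$ for large $K$. Lemma 4.1 gives $Q^{\rm loc}(\ell_p^d)\ge K$. $\square$

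### 4.2. The case $p=\infty$

The mechanism here is different. The direction $\mathbf 1=(1,\dots,1)$ is concave throughout, while the coordinate responsible for the concavity changes many times.

**Lemma 4.2.** *Let $N\ge2$ and $K=2^N$. There are $\sigma_0\in[N^{-CN},1/6]$ and a function $g:\ell_\infty^K\to[-6,0]$, whose gradient is bounded by $C$ and is $C$-Lipschitz, such that:*

(a) $\nabla^2g(\alpha)(\mathbf 1,\mathbf 1)\le-3/2$ *almost everywhere on $\{\alpha_K^2<5\}$;*

(b) *if $|\alpha_i|<\sigma_0$ for all $i\ge n$, then $g(\alpha)=g(\alpha_1,\dots,\alpha_n,0,\dots,0)$.*

*Proof.* Let $\eta\le1/12$ be a small absolute constant, to be fixed below. We need a smooth $W:\mathbb R\to[0,1]$ with $W=1$ on $(-\infty,0]$ and $W=0$ on $[\lambda,\infty)$, where $1\le\lambda\le C\eta^{-1}\log N$, such that
$$|W'|+|W''|\le\eta\big(\min(W,1-W)+1/N\big).\tag{4.8}$$
To obtain it, take a smooth nondecreasing $\Theta:[0,1]\to[0,1]$ with $|\Theta'|\le C$ and $|\Theta''|\le CN$. Let it equal $0$ on $[0,\frac1{4N}]$, the identity on $[\frac1{2N},1-\frac1{2N}]$, and $1$ on $[1-\frac1{4N},1]$. For small $c$, a translate of $s\mapsto\Theta(1/(1+e^{c\eta s}))$ has the required properties.

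Put $\sigma_k=(3e^\lambda)^{k-N}$ for $0\le k\le N$. We define $g_k$ on $\mathbb R^{2^k}$ recursively, starting from $g_0(\alpha)=-\alpha^2$. Split $\alpha=(\alpha',\alpha'')$ into halves, with last coordinates $a$ and $b$ respectively, and set
$$\rho=\sqrt{a^2+(|b|-\sigma_0)_+^2},\qquad w=W\Big(\log\frac\rho{2\sigma_{k-1}}\Big),$$
$$g_k(\alpha)=w\,g_{k-1}(\alpha')+(1-w)\,g_{k-1}(\alpha''),$$
with $w=1$ when $\rho=0$. Each $g_k$ has a locally Lipschitz gradient.

Let $\mathcal D$ be the convex set of matrices $-2\operatorname{diag}(\pi)$, where $\pi$ is a probability vector. We prove the following by induction, with $b$ denoting the last coordinate and $C_0$ an absolute constant independent of $\eta$:

1. $g_k=-b^2$ if $|b|\ge\sigma_k$;
2. $-\max(|b|,\sigma_k)^2\le g_k\le0$ and $\|\nabla g_k\|_1\le3\max(|b|,\sigma_k)$;
3. $\operatorname{dist}(\nabla^2g_k,\mathcal D)\le C_0\eta(1+k/N)$ almost everywhere, in the norm of bilinear forms on $\ell_\infty$.

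All three are clear for $k=0$. For the inductive step, write $g'=g_{k-1}(\alpha')$ and $g''=g_{k-1}(\alpha'')$. If $|b|\ge\sigma_k$, then $\rho\ge2e^\lambda\sigma_{k-1}$ and $w=0$, which gives statement 1.

Where $\rho<2\sigma_{k-1}$, the weight $w$ is locally equal to $1$. Where $\rho\ge2\sigma_{k-1}$, we have $\max(|a|,|b|,\sigma_{k-1})\le2\rho$. Putting $\mu=\min(w,1-w)$, the inductive hypothesis and (4.8) give there
$$|g'-g''|\le4\rho^2,\qquad\|\nabla g'-\nabla g''\|_1\le12\rho,$$
$$\|\nabla w\|_1\le\frac{\sqrt2\,\eta\,(\mu+1/N)}\rho,\qquad\|\nabla^2w\|\le\frac{C\eta\,(\mu+1/N)}{\rho^2}.\tag{4.9}$$

If $w=0$, statement 2 is inherited from $g''$. If $w>0$, then $|a|,|b|\le\frac56\sigma_k$ and $\rho\le\sigma_k$. This gives the bound on $g_k$, and also $\|\nabla g_k\|_1\le\frac52\sigma_k+6\eta\rho\le3\sigma_k$.

Statement 3 needs checking only where $\rho\ge2\sigma_{k-1}$. There $\max(|a|,|b|)>\sigma_{k-1}$. By statement 1, one of $g',g''$ has its Hessian exactly in $\mathcal D$, and it carries weight at least $\mu$. By (4.9), the terms of $\nabla^2g_k$ containing derivatives of $w$ have total norm at most $C_0\eta(\mu+1/N)$, which defines $C_0$. Hence
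$$\operatorname{dist}(\nabla^2g_k,\mathcal D)\le(1-\mu)\,C_0\eta\Big(1+\frac{k-1}N\Big)+C_0\eta\Big(\mu+\frac1N\Big)\le C_0\eta\Big(1+\frac kN\Big).$$

Now fix $\eta\le1/(4C_0)$ and put $g=-\varphi(-g_N)$. Since $\sigma_N=1$, we have $g=g_N$ where $\alpha_K^2<5$, and $g=-\varphi(\alpha_K^2)$ where $|\alpha_K|>1$. The bounds on $g$ and property (a) follow from statements 2 and 3.

Property (b) holds for every $g_k$, again by induction. If $n$ lies in the first half, then $w=1$ both at $\alpha$ and at its truncation, and the hypothesis applies to $g'$. If $n$ lies in the second half, then $(|b|-\sigma_0)_+=0$ at both points. Truncation then changes neither $w$ nor $g'$, and the hypothesis applies to $g''$. $\square$

**Theorem 4.2.** *There are absolute constants $L_0,\Delta_0,c>0$ such that, for $L=L_0$, $\Delta=\Delta_0$ and all large $d$,*
$$Q^{\rm loc}(\ell_\infty^d)\ge d^{c/\log\log d}.$$

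*Proof.* Take $N,K,\sigma_0,g$ as in Lemma 4.2, and fix $K$ disjoint blocks of $m=\lfloor d/K\rfloor$ coordinates. Let $\xi_k$ be independent uniform sign vectors supported on these blocks. Put $\alpha_k(x)=\langle\xi_k,x\rangle/m$ and $u=\sum_k\xi_k$. Then $\alpha:\ell_\infty^d\to\ell_\infty^K$ is a surjective contraction, $\|u\|_\infty=1$ and $\alpha(u)=\mathbf 1$.

For $S\ge1$, let
$$F(x)=S\log\Big(\frac1d\sum_i\cosh\frac{x_i}S\Big),\qquad R=2S\log(2d).$$
This function is convex and satisfies
$$F\ge0=F(0),\qquad\|\nabla F\|_1\le1,\qquad\|\nabla^2F\|\le1/S,\qquad\|x\|_\infty\le F(x)+R/2.$$
If $F(x)\ge R$, convexity gives $\|\nabla F(x)\|_1\ge F(x)/\|x\|_\infty\ge2/3$.

Set
$$f=\chi(F/R)\,(g\circ\alpha)+AF.$$
The gradient of the first summand is bounded by an absolute constant $C_1$, independently of $S$. We take $A=2C_1+4$ and $S=4A$. Then $f$ is admissible with absolute $L_0$ and $\Delta_0$. Define $f^{(n)}$ by replacing $\alpha_k$ with $0$ for $k>n$.

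Let $A_n(x)$ be the event that either $F(x)>3R$, or $|\alpha_k(x)|<\sigma_0$ for all $k\ge n$. Condition (ii) of Lemma 4.1 follows from Lemma 4.2(b).

For (iii), if $F(x)\ge R$, then $\|\nabla f(x)\|_1\ge2$. Otherwise, on the open ball of radius $2$ about $x$, the cutoff equals $1$ and $\alpha_K^2<5$. There $\nabla^2f(u,u)\le-3/2+1/4$ almost everywhere, so $x$ is not critical.

For (i), if $F(x)\le3R$, then $\|x\|_\infty\le4R$. By Chebyshev's inequality, $A_n(x)$ fails with probability at most $16KR^2/(m\sigma_0^2)$. This is at most $1/(4K)$ provided that $128K^3R^2N^{2CN}\le d$. For large $d$, this holds with $N=\lfloor c\log d/\log\log d\rfloor$. Lemma 4.1 now gives the result. $\square$

## 5. The Dichotomies and Multiobjective Problems

We first combine the two preceding sections.

**Theorem 5.1** (Dichotomy for $\ell_p$). *Let $1\le p\le\infty$. Let $E_n$ be either $\ell_p^n$ or the space of real $n\times n$ matrices with the Schatten $p$-norm. Then $Q(E_n)\le(\log n)^{O(1)}$ holds for every fixed choice of $L,\Delta,\varepsilon,\gamma,\delta$ if and only if $2\le p<\infty$. In that case $Q(E_n)=O((\log n)^{p/2})$. The same statements hold for $Q^{\rm loc}$.*

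*Proof.* Sufficiency follows from Proposition 2.1 and Theorem 3.1. Necessity follows from Theorems 4.1 and 4.2. For matrices, apply Lemma 2.1(c) to the projection onto the diagonal. $\square$

Recall that a Banach space $X$ has *type $p$* if there is a constant $T$ such that $\mathbb E\|\sum_i\epsilon_ix_i\|^p\le T^p\sum_i\|x_i\|^p$ for all finite families $(x_i)$, the $\epsilon_i$ being independent uniform signs. Let $Q_X(d)$ be the supremum of $Q(E)$ over the $d$-dimensional subspaces $E$ of $X$.

**Theorem 5.2** (Dichotomy for lattices). *Let $X$ be an infinite dimensional Banach space.*

(a) *If $X$ fails to have type $p$ for some $p<2$, then there are values of the parameters and $\beta>0$ such that $Q_X(d)\ge d^\beta$ for all large $d$.*

(b) *If $X$ is a Banach lattice that has type $p$ for every $p<2$, then $Q_X(d)\le d^{o(1)}$ for all fixed parameters. If the lattice has type $2$, then $Q_X(d)\le(\log d)^{O(1)}$.*

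*Proof.* (a) Let $p_0<2$ be the supremum of the types of $X$. By the Maurey–Pisier theorem [17], for every $d$ the space $X$ contains a subspace $E=(\mathbb R^d,\|\cdot\|)$ with $\|x\|_{p_0}\le\|x\|\le2\|x\|_{p_0}$. A function admissible on $\ell_{p_0}^d$ is admissible on $E$. A $(\frac12,\frac14,1)$-critical point in $E$ is $(1,1,1)$-critical in $\ell_{p_0}^d$. So Theorem 4.1 applies.

(b) Such a lattice is $q$-concave for some $2\le q<\infty$ and $p$-convex for every $p<2$. It is $2$-convex if it has type $2$ [15, Section 1.f]. For each of these values of $p$, it has an equivalent lattice norm for which both constants equal one [15, 1.d.8]. By Proposition 2.2, its $d$-dimensional subspaces have gauges with $r\le q$ and $B=O(d^{2-p})$. For $p<2$, Theorem 3.1 gives $Q_X(d)=O(d^{(2-p)(2q+3)})$, and we let $p\uparrow2$. For $p=2$, it gives $O((\log d)^{q/2})$. $\square$

We now return to the multiobjective problem of [22]:
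$$\text{minimize }(f_j(x))_{j\in J}\quad\text{subject to } g_i(x)\le0,\ i\in I,\quad x\in E,\tag{PF}$$
where $I$ and $J$ are finite. Its Lagrangian is $\mathcal L_{\lambda,v}=\sum_j\lambda_jf_j+\sum_iv_ig_i$, and a query now returns information on all the data. The conclusion below is an approximate second order Kuhn–Tucker condition of the kind introduced for smooth scalar problems in [1]. Neither convexity nor a constraint qualification is assumed.

**Theorem 5.3.** *Suppose that $E$ has an $(r,B)$-gauge. Let $L,\Delta\ge1$, $0<\varepsilon<1$ and $N=|I|+|J|+2$. Assume that all $\nabla f_j$ and $\nabla g_i$ are $L$-Lipschitz and bounded by $L$, that $0$ is feasible, and that $\max_j(f_j-f_j(0))\ge-\Delta$ on $E$. Put*
$$b=\frac{\Delta+1}\varepsilon,\qquad\mu=\frac\varepsilon{(1+b)\log N}.$$
*A randomized algorithm almost surely finds $\bar x$ and multipliers $\lambda,v\ge0$, with $\sum_j\lambda_j=1$, such that*
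$$f_j(\bar x)\le f_j(0)+\varepsilon,\quad g_i(\bar x)\le\varepsilon,\quad\sum_iv_i\big(-g_i(\bar x)\big)_+\le\varepsilon,\quad\|\nabla\mathcal L_{\lambda,v}(\bar x)\|_*\le\varepsilon$$
*for all $j$ and $i$, and such that, for all $u\in E$,*
$$\sup_{\|y-\bar x\|\le\varepsilon}\mathcal L^{\circ\circ}_{\lambda,v}(y;u,u)+\frac1\mu\Big(\sum_j\lambda_j\langle\nabla f_j(\bar x),u\rangle^2+\sum_iv_i\langle\nabla g_i(\bar x),u\rangle^2\Big)\ge-\varepsilon\|u\|^2.$$
*For fixed $r$, the expected number of queries is polynomial in $L,\Delta,1/\varepsilon,B,\log N$ and $\log d$.*

*Proof.* Consider the penalty function
$$P(x)=\mu\log\sum_je^{(f_j(x)-f_j(0))/\mu}+b\mu\log\Big(1+\sum_ie^{g_i(x)/\mu}\Big).$$
Let $\lambda_j(x)$ and $v_i(x)$ be its partial derivatives with respect to the values $f_j(x)$ and $g_i(x)$. They are nonnegative, with $\sum_j\lambda_j=1$ and $\sum_iv_i\le b$. Also, $\nabla P(x)=\nabla\mathcal L_{\lambda(x),v(x)}(x)$, and this gradient is Lipschitz with constant $(1+b)(L+L^2/\mu)$. Furthermore,
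$$P(0)\le\varepsilon,\qquad P\ge\max_j\big(f_j-f_j(0)\big)+b\max\big(0,\max_ig_i\big)\ge-\Delta.$$

Put $\Omega=6(1+b)L^3/\mu^2$. Apply Theorem 3.1 to $P$ with $\gamma=\varepsilon/2$ and $\delta=\varepsilon/(2\Omega)$, and let $(\lambda,v)=(\lambda(\bar x),v(\bar x))$. The gradient bound is immediate, and the bounds on $f_j$ and $g_i$ follow from $P(\bar x)\le\varepsilon$.

For numbers $a_k$ and probability weights $w_k$ proportional to $e^{a_k/\mu}$, the sum $\sum_kw_k(\max_la_l-a_k)$ is at most $\mu$ times the entropy of $w$. Applying this to $0$ and the numbers $g_i(\bar x)$ gives $\sum_iv_i(-g_i(\bar x))_+\le b\mu\log N\le\varepsilon$.

Almost surely, all the data are twice differentiable at each point $y$ whose Hessian enters $H$. At such a point,
$$\nabla^2P(y)(u,u)\le\nabla^2\mathcal L_{\lambda(y),v(y)}(y)(u,u)+\frac1\mu\Big(\sum_j\lambda_j(y)\langle\nabla f_j(y),u\rangle^2+\sum_iv_i(y)\langle\nabla g_i(y),u\rangle^2\Big).$$
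The map $y\mapsto(\lambda(y),v(y))$ is Lipschitz into $\ell_1$ with constant $2(1+b)L/\mu$. Replacing the multipliers and gradients on the right by their values at $\bar x$ therefore changes that side by at most $\Omega\delta\|u\|^2=\varepsilon\|u\|^2/2$. We now take the convex combination that defines $H$ and use Lemma 2.1(a). $\square$

Some questions are left open. We have not decided whether Theorem 5.2(b) holds for Banach spaces that are not lattices; by Theorem 3.1, it would suffice to find gauges with $r$ bounded and $B=d^{o(1)}$. The exponents in our bounds are not claimed to be optimal, and we do not know whether $\ell_\infty^d$ requires a fixed power of $d$. Finally, the lower bounds cover gradient methods, but the upper bound uses Hessians.
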